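# Gram Lifts and Orbit Decompositions: Dimension-Free Equilibration of Quadratic Activation Networks at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory describes the training of a neural network by sending the dimension to infinity first and the training time second. In this order of limits, Langevin dynamics can stay out of equilibrium forever, even on a landscape without spurious minima. For quadratic activation networks of width proportional to the input dimension, existing analyses rule out such a glassy phase by assumption. We prove that none exists when the ratio of width to dimension exceeds one. The result holds for Gaussian inputs at every positive temperature and weight decay, for every sample ratio and noise level, and for every teacher with bounded spectrum. The main tool is a log-Sobolev inequality valid for all data and all convex losses. It shows that the log-Sobolev constant of the Gibbs measure, which need not be log-concave, equals the largest eigenvalue of its covariance up to a factor depending only on the width ratio. In the well-specified Bayesian model, one trajectory of length $O(1/\varepsilon)$ attains the Bayes-optimal error up to $\varepsilon$, independently of the dimension.

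## 1 Introduction

We study how long noisy gradient flow takes to bring a two-layer network to equilibrium. Let $U=[u_1,\dots,u_m]\in\mathbb R^{d\times m}$ hold the hidden weights, and put $Z=UU^T$ and $S=Z/m$. With quadratic activation the output is $\frac1m\sum_j(x^Tu_j)^2=x^TSx$. A convex loss with weight decay therefore gives the objective and dynamics

$$V(U)=L(UU^T)+\tfrac12\|U\|_F^2,\qquad dU_t=-\nabla V(U_t)\,dt+\sqrt2\,dB_t, \tag{1}$$

where $L\ge0$ is a convex $C^2$ function on symmetric matrices. Any positive temperature and weight decay reduce to (1) after rescaling $U$, $t$ and $L$. The stationary law is $\pi\propto e^{-V}$. In general $V$ is not convex.

The standard high-dimensional example is the teacher–student model [13, 14]:

$$X_i=\frac{x_ix_i^T-I}{\sqrt d},\qquad y_i=\langle X_i,S^\star\rangle+\xi_i,\qquad L=\frac\beta2\sum_{i=1}^n\big(\langle X_i,S\rangle-y_i\big)^2. \tag{2}$$

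Here $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\Delta)$ are independent, $m/d\to\kappa$ and $n/d^2\to\alpha\in(0,\infty)$. Energies and entropies are of order $d^2$, and each weight moves by order one in unit time.

Martin, Biroli and Bach [14] analyze Langevin dynamics for this model in the limit $d\to\infty$ followed by $t\to\infty$. They derive a stationary state and, at a suitable temperature, recover the Bayes-optimal equations of [13]. The derivation assumes equilibrium behavior at long times, in the form of time-translation invariance and a fluctuation–dissipation relation (their Assumption 4). This leaves two questions.

1. Does the dynamics reach the Gibbs state in this order of limits?
2. Does it forget its past at a rate independent of how long it has already run, or does it *age*?

A benign landscape does not answer these questions. The spherical two-spin model has no spurious minima and still ages [4]. A mixing time polynomial in $d$ would not answer them either, since $t$ stays fixed as $d$ grows.

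We answer both questions for all $\kappa>1$: the dynamics equilibrates and does not age. Table 1 lists the results.

| Setting | Quantity | Bound | Theorem |
|---|---|---|---|
| Any convex loss | Log-Sobolev constant | $1400R/k$ | 3.1 |
| Any convex loss, $\kappa>1$ | Log-Sobolev constant | $\Theta_\kappa(\Vert\mathrm{Cov}_\pi\Vert)$ | 5.1 |
| Model (2), any temperature | $\mathrm{KL}/d^2$ at time $t$ | $O\big((\log t/t)^{1/2}\big)$ | 7.1 |
| Model (2), any temperature | Correlation at lag $t$ | $O\big((\log t/t)^{1/4}\big)$ | 7.1 |
| Well-specified posterior | Excess over the Bayes error | $O(1/T)+O(e^{-cm})$ | 8.1 |

*Table 1. Here $k=m-d-1$, and $R$ is the 90% quantile of $\|Z\|$ under $\pi$. No implied constant depends on $d$.*

### 1.1 Overview of Our Contributions

- We prove a log-Sobolev inequality for $\pi$ whenever $m\ge d+2$. The data, loss and temperature enter only through the typical operator norm of the weights.
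- We determine the log-Sobolev constant of every such measure, up to a factor depending only on $\kappa$.
- We show that in model (2) large eigenvalues of $S$ carry negligible free energy. Together with a defective form of the inequality, this excludes a glassy phase.
- We show that Langevin dynamics on a well-specified posterior is Bayes-optimal in dimension-free time. The time depends only logarithmically on the sample ratio and the inverse noise level.

### 1.2 Prior Work

Du and Lee [10] showed that wide quadratic networks have no spurious local minima. Bartan and Pilanci [3] gave exact semidefinite formulations of training for activations of degree two, in which a convex problem is solved in lifted variables and the solution is then decomposed into neurons. We use this separation into a convex lifted problem and a decomposition step, with a probability measure in place of a minimizer.

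Maillard et al. [13] computed the Bayes-optimal error of model (2) and proposed a message-passing algorithm for it. Xu et al. [26] proved such formulas rigorously. Equilibrium formulas do not determine what Langevin dynamics achieves. In the spiked matrix–tensor model, glassy states are predicted to make it strictly worse than message passing [21].

General log-Sobolev bounds for non-convex objectives are exponential in the dimension [20]. Mean-field analyses give constants exponential in the inverse temperature [7, 8, 18]. For other activations, McDonald and Barron [15] obtain a log-concave coupling when $md\gtrsim(\beta n)^2$, and Tiwary et al. [22] bound the Poincaré constant as the width grows with the data fixed. Neither covers $m\asymp d$ and $n\asymp d^2$. For matrix factorizations, Moitra and Risteski [16] and Li and Erdogdu [12] prove polynomial bounds at low temperature under non-degeneracy assumptions.

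Theorem 5.1 has the form of the bound conjectured by Kannan, Lovász and Simonovits for log-concave measures [11]. A dimension-free log-Sobolev inequality for subgaussian log-concave measures appears in [19]. It does not apply here, since $\pi$ need not be log-concave and the law of $Z$ need not be subgaussian.

Several steps of our proof have known antecedents. Differentiating the Prékopa–Leindler inequality is the method of Bobkov and Ledoux [6]. Lemma 2.1 is a version of the Bregman transport inequalities in [6, 9]. The split into $Z$ and its orbit extends Bobkov's treatment of radial measures [5]. The observation that a small defect forces a spectral gap goes back to Wang [25].

### 1.3 Notation

We assume $m\ge d+2$ throughout and write

$$N=md,\qquad k=m-d-1,\qquad \nu=k/2.$$

The space of symmetric $d\times d$ matrices is $\mathbb S$, and $\Omega\subset\mathbb S$ is the open positive definite cone. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues $\lambda_i$ are listed in decreasing order. The matrix $[S]_K$ is obtained from $S$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,K)$. The standard Gaussian law on $\mathbb R^{d\times m}$ is $\gamma$, and $\rho_t$ is the law of $U_t$. Constants $C,c>0$ are absolute unless stated otherwise.

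### 1.4 Preliminaries on Functional Inequalities

Let $\mathrm{Ent}(h)=\mathbb E\,h\log h-\mathbb Eh\log\mathbb Eh$ and $\mathcal E(f)=\mathbb E_\pi\|\nabla f\|_F^2$. The constant $C_{\rm LS}$ is the smallest one for which $\mathrm{Ent}_\pi(f^2)\le2C_{\rm LS}\,\mathcal E(f)$ holds for all $f$. We use the following standard facts [2].

* **Poincaré inequality.** $\mathrm{Var}_\pi f\le C_{\rm LS}\,\mathcal E(f)$.
* **Entropy dissipation.** $\frac{d}{dt}\mathrm{KL}(\rho_t\|\pi)=-4\mathcal E\big(\sqrt{d\rho_t/d\pi}\big)$.
* **Entropy inequality.** $\mathbb E[f^2h]\le\mathrm{Ent}(f^2)+\mathbb Ef^2\cdot\log\mathbb Ee^h$.
* **Rothaus' lemma.** $\mathrm{Ent}(f^2)\le\mathrm{Ent}\big((f-\mathbb Ef)^2\big)+2\mathrm{Var}f$.

The diffusion (1) does not explode, because convexity of $L$ gives $\langle U,\nabla V\rangle\ge\|U\|_F^2-2L(0)$.

On the unit sphere of dimension $p\ge2$, every $f$ with $\mathbb Ef^2=1$ satisfies $\mathrm{Ent}(f^2)\le\frac p2\log\big(1+\frac4{p(p-1)}\mathbb E\|\nabla f\|^2\big)$ [2, Theorem 6.8.1]. Since $\log(1+x)\le\log\tau+x/\tau$ for $\tau\ge1$, every $f$ satisfies

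$$\mathrm{Ent}(f^2)\le\frac{2}{(p-1)\tau}\,\mathbb E\|\nabla f\|^2+\frac p2\log\tau\cdot\mathbb Ef^2\qquad(\tau\ge1). \tag{3}$$

### 1.5 Paper Organization

Section 2 describes the law of $Z$. Sections 3 and 4 prove the log-Sobolev inequality, and Section 5 shows that it is sharp. Section 6 turns it into bounds on the dynamics. Sections 7 and 8 treat the teacher–student model and the Bayesian setting. Auxiliary lemmas are proved in the appendix.

## 2 Lifted Representation of the Gibbs Measure

By the Wishart density formula [17], the law of $Z$ under $\pi$ is

$$\mu(dZ)\propto e^{-\Phi(Z)}(\det Z)^\nu\,dZ\quad\text{on }\Omega,\qquad\Phi=L+\tfrac12\mathrm{tr}.$$

Given $Z$, the matrix $U$ is uniform on its orbit $\{UO:O\in O(m)\}$.

The function $\Phi$ is convex, and the determinant adds curvature that no loss can cancel. To measure it, let $y_1,\dots,y_d$ be the eigenvalues of $Z^{-1}T$ for $T,Z\in\Omega$, and set

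$$D(T,Z)=\sum_i(y_i-1-\log y_i),\qquad J_t(T,Z)=\sum_i\big(\log(1-t+ty_i)-t\log y_i\big).$$

Both are nonnegative for $t\in(0,1)$, and $J_t=tD+O(t^2)$ uniformly on compact subsets of $\Omega^2$. The density $p$ of $\mu$ satisfies

$$p((1-t)Z+tT)\ge p(Z)^{1-t}p(T)^te^{\nu J_t(T,Z)}.$$

The Prékopa–Leindler inequality therefore gives, for measurable $u,v,w\ge0$,

$$w((1-t)Z+tT)\ge u(Z)^{1-t}v(T)^te^{-\nu J_t(T,Z)}\ \ \forall Z,T\quad\Longrightarrow\quad\mathbb E_\mu w\ge(\mathbb E_\mu u)^{1-t}(\mathbb E_\mu v)^t. \tag{4}$$

The next three lemmas are concentration bounds that hold for every loss. Their proofs are in the appendix.

**Lemma 2.1 (Separated sets).** *If $D(T,Z)\ge M$ for all $T\in\mathcal T$ and $Z\in\mathcal S$, then $\mu(\mathcal T)\le e^{-\nu M\mu(\mathcal S)}$.*

**Lemma 2.2 (Energy).** *We have $\mathbb E_\pi V\le\min V+N/2\le L(0)+N/2$. If $H=\mathrm{KL}(\rho\|\pi)$, then $|\mathbb E_\rho V-\mathbb E_\pi V|\le\sqrt{NH}+H$.*

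**Lemma 2.3 (Clipped predictor).** *If $F$ is 1-Lipschitz in the Frobenius norm and $K>0$, then*

$$\big|\mathbb E_\rho F([S]_K)-\mathbb E_\pi F([S]_K)\big|\le CK\sqrt{\mathrm{KL}(\rho\|\pi)/k}.$$

## 3 A Log-Sobolev Inequality for Quadratic Activation Networks

Fix $R>0$ and define

$$a=\frac{10R}\nu,\qquad\psi(Z)=\frac\nu R\sum_{i:\,\lambda_i(Z)>8R}\lambda_i(Z),\qquad\delta_R=-\log\pi(\|Z\|\le R).$$

**Theorem 3.1 (Dimension-free log-Sobolev inequality).** *For every $R>0$ and $f\in H^1(\pi)$,*

$$\mathrm{Ent}_\pi(f^2)\le\frac{100R}k\,\mathcal E(f)+\mathbb E_\pi\Big[f^2\Big(\frac\psi{16}+\delta_R\Big)\Big]. \tag{5}$$

*If $\pi(\|Z\|\le R)\ge9/10$, then $C_{\rm LS}\le1400R/k$.*

We treat functions of $Z$ in this section and complete the proof in the next. For a function $F$ of $Z$, the squared gradient in weight space is

$$\Gamma(F):=\|\nabla_UF(UU^T)\|_F^2=4\,\mathrm{tr}(\nabla F\,Z\,\nabla F).$$

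This form degenerates where $Z$ is nearly singular, so moving $Z$ toward a target can be expensive there. The following lemma shows that $D$ grows fast enough to pay for this.

**Lemma 3.2.** *If $T,Z\in\Omega$ and $\|T\|\le R$, then*

$$Q:=\mathrm{tr}\big((Z-T)Z^{-1}(Z-T)\big)\le14R\,D(T,Z)+\frac R\nu\psi(Z).$$

*Proof.* Diagonalize the two matrices by congruence, so that $T=\sum_ip_ip_i^T$ and $Z=\sum_iz_ip_ip_i^T$. Then $\|p_i\|^2\le R$, and

$$Q=\sum_i\|p_i\|^2q(z_i),\qquad D(T,Z)=\sum_ih(z_i),$$

where $q(z)=(z-1)^2/z$ and $h(z)=1/z-1+\log z$. We have $q(1)=h(1)=0$ and $q'=(z+1)h'$, so $q\le5h$ on $(0,4]$.

Let $I=\{i:z_i>4\}$. The matrix $\sum_{i\in I}z_ip_ip_i^T$ has rank $|I|$ and lies below $Z$ in the semidefinite order. Since $q(z)\le z$ for $z>4$,

$$\sum_{i\in I}\|p_i\|^2q(z_i)\le\sum_{j\le|I|}\lambda_j(Z)\le8R|I|+\frac R\nu\psi(Z).$$

Finally, $h(z_i)\ge h(4)>4/7$ on $I$, so $8|I|\le14\sum_{i\in I}h(z_i)$. ∎

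**Lemma 3.3 (Functions of the Gram matrix).** *Let $F$ be smooth on $\Omega$ and constant outside a compact subset of $\Omega$. Then*

$$\mathrm{Ent}_\mu(e^F)\le\mathbb E_\mu\Big[e^F\Big(\frac a4\Gamma(F)+\frac\psi{40}+\delta_R\Big)\Big].$$

*Proof.* Take a compact set $\mathcal T\subset\Omega\cap\{\|T\|\le R\}$ of positive measure, and put

$$G(Z)=\max\Big\{0,\ \sup_{T\in\mathcal T}\big[\langle\nabla F(Z),Z-T\rangle-\nu D(T,Z)\big]\Big\}.$$

This function is bounded and continuous. We claim that for small $t$, all $Z\in\Omega$, all $T\in\mathcal T$ and $Y=(1-t)Z+tT$,

$$(1-t)F(Z)-\nu J_t(T,Z)\le(1-t)F(Y)+tG(Y)+C_1t^2, \tag{6}$$

where $C_1$ does not depend on $t$, $Z$ or $T$.

Let $F$ be constant outside the compact set $\mathcal F$, and let $\mathcal F'\subset\Omega$ be a compact neighborhood of $\mathcal F$. If $Y\notin\mathcal F'$ and $t$ is small, then $Z\notin\mathcal F$. In that case $F(Z)=F(Y)$, and (6) holds because $J_t,G\ge0$. If $Y\in\mathcal F'$, then $Z=Y+\frac t{1-t}(Y-T)$ stays in a fixed compact subset of $\Omega$, and (6) follows from Taylor expansion at $Y$.

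Apply (4) with $u=e^F$, $v=1_{\mathcal T}$ and $w=e^{(1-t)F+tG+C_1t^2}$. The two sides of the conclusion agree at $t=0$. Comparing their derivatives there gives

$$\mathrm{Ent}_\mu(e^F)\le\mathbb E_\mu\big[e^F\big(G-\log\mu(\mathcal T)\big)\big].$$

It remains to bound $G$. By Cauchy–Schwarz and Lemma 3.2,

$$\langle\nabla F,Z-T\rangle=\big\langle\nabla F\,Z^{1/2},(Z-T)Z^{-1/2}\big\rangle\le\tfrac12\sqrt{\Gamma(F)Q}\le\frac a4\Gamma(F)+\frac Q{4a}\le\frac a4\Gamma(F)+\nu D(T,Z)+\frac\psi{40}.$$

Hence $G\le\frac a4\Gamma(F)+\frac\psi{40}$. Now let $\mathcal T$ increase to $\Omega\cap\{\|T\|\le R\}$. ∎

## 4 Orbit Decomposition

We now bound the entropy among the networks that share a Gram matrix. The log-Sobolev constant of an orbit grows with $\|Z\|$, which is unbounded. We therefore reveal the singular vectors one at a time, and apply (3) to each with its own parameter $\tau$.

**Lemma 4.1 (Functions on an orbit).** *For smooth $f>0$ and $Z\in\Omega$,*

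$$\mathrm{Ent}(f^2\mid Z)\le4a\,\mathbb E\big[\|\nabla f\|_F^2\mid Z\big]+\frac{\psi(Z)}{10e}\,\mathbb E[f^2\mid Z].$$

*Proof.* All expectations are conditional on $Z$. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $Z$. Then $U=\sum_{i\le d}\sqrt{\lambda_i}\,e_io_i^T$, where $o_1,\dots,o_m$ is a uniformly random orthonormal basis of $\mathbb R^m$.

For $i\le d$ and $i<j\le m$, let $\partial_{ij}$ denote differentiation along the rotation $\dot o_i=o_j$, $\dot o_j=-o_i$. The velocity of $U$ is $\sqrt{\lambda_i}e_io_j^T-\sqrt{\lambda_j}e_jo_i^T$, where the second term is absent if $j>d$. These velocities are mutually orthogonal, with squared norms at most $2\lambda_i$. Bessel's inequality gives

$$\sum_{i\le d}\frac1{2\lambda_i}\sum_{j>i}(\partial_{ij}f)^2\le\|\nabla f\|_F^2. \tag{7}$$

Define $f_i>0$ by $f_i^2=\mathbb E[f^2\mid o_1,\dots,o_i]$. Then $f_d=f$, and

$$\mathrm{Ent}(f^2)=\sum_{i\le d}\mathbb E\,\mathrm{Ent}(f_i^2\mid o_1,\dots,o_{i-1}).$$

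Given $o_1,\dots,o_{i-1}$, the vector $o_i$ is uniform on a sphere of dimension $p_i=m-i\ge k+1$.

To differentiate $f_i^2$ in a unit tangent direction $v$ at $o_i$, rotate the whole basis in the plane spanned by $o_i$ and $v$. This rotation maps conditional laws to conditional laws, and its generator is $\sum_{j>i}\langle v,o_j\rangle\partial_{ij}$. By Cauchy–Schwarz, the spherical gradient satisfies

$$\|\nabla_{o_i}f_i\|^2\le\mathbb E\Big[\sum_{j>i}(\partial_{ij}f)^2\ \Big|\ o_1,\dots,o_i\Big].$$

Apply (3) with $\tau_i=\max\{1,\lambda_i/(a(p_i-1))\}$. The coefficient of the gradient term is at most $2a/\lambda_i$. By (7), the gradient terms sum to at most $4a\,\mathbb E\|\nabla f\|_F^2$.

If $\tau_i>1$, then $\lambda_i>ak=20R$. Using $\log\tau\le\tau/e$ and $p_i\le2(p_i-1)$, we get $\frac{p_i}2\log\tau_i\le\lambda_i/(ea)$ for these indices. These terms sum to at most $\psi/(10e)$. ∎

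### 4.1 Completing the Proof of Theorem 3.1

First let $f>0$ be smooth and constant outside a compact set of full-rank matrices. Put $g(U)^2=\int f(UO)^2\,dO=e^{F(UU^T)}$, where $dO$ is Haar probability measure. Then

$$\mathrm{Ent}_\pi(f^2)=\mathrm{Ent}_\mu(e^F)+\mathbb E\,\mathrm{Ent}(f^2\mid Z).$$

Cauchy–Schwarz gives $\frac14e^F\Gamma(F)=\|\nabla g\|_F^2\le\mathbb E[\|\nabla f\|_F^2\mid Z]$. Adding Lemmas 3.3 and 4.1 proves (5) for this $f$, because $5a=100R/k$ and $\frac1{40}+\frac1{10e}<\frac1{16}$.

Taking $f=(f_0^2+\epsilon)^{1/2}$ with $\epsilon\to0$ extends (5) to smooth $f_0$ compactly supported among full-rank matrices. The rank-deficient matrices form an algebraic set of codimension $k+2\ge3$, which has zero $H^1$-capacity. The density of $\pi$ is continuous and positive. Cutoff and approximation therefore extend (5) to $H^1(\pi)$.

Now assume $\pi(\|Z\|\le R)\ge0.9$. If $\|Z\|\le R$, the ordered eigenvalues of $Z^{-1}T$ are at least $\lambda_i(T)/R$. Since $y-1-\log y\ge0.6y$ for $y\ge8$, we get $\nu D(T,Z)\ge0.6\,\psi(T)$. Lemma 2.1 yields $\mu(\psi\ge s)\le e^{-s/2}$ for $s>0$, so $\mathbb E_\mu e^{\psi/8}\le4/3$. By the entropy inequality,

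$$\mathbb E[f^2\psi/16]\le\tfrac12\mathrm{Ent}(f^2)+\tfrac12\log\tfrac43\cdot\mathbb Ef^2.$$

Insert this in (5). Since $\log\frac43+2\log\frac{10}9<\frac12$,

$$\mathrm{Ent}(f^2)\le10a\,\mathcal E(f)+\tfrac12\mathbb Ef^2. \tag{8}$$

If $f$ vanishes on a set of measure at least $1/2$, Jensen's inequality gives $\mathrm{Ent}(f^2)\ge\log2\cdot\mathbb Ef^2$. Then (8) gives $\mathbb Ef^2\le52a\,\mathcal E(f)$. Applying this to the positive and negative parts of $f$ minus a median shows that $\mathrm{Var}f\le52a\,\mathcal E(f)$ for every $f$. Rothaus' lemma and (8) now give

$$\mathrm{Ent}(f^2)\le\big(10+\tfrac52\cdot52\big)a\,\mathcal E(f)=\frac{2800R}k\,\mathcal E(f).\qquad∎$$

## 5 The Covariance Determines the Relaxation Time

By rotation invariance, $U$ has mean zero and covariance $(\mathbb E_\pi Z/m)\otimes I_m$. Hence $\|\mathrm{Cov}_\pi\|=\|\mathbb E_\pi Z\|/m$.

**Theorem 5.1 (Matching bounds for every loss).**

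$$\|\mathrm{Cov}_\pi\|\le C_{\rm LS}\le10^5\,(m/k)^2\,\|\mathrm{Cov}_\pi\|.$$

*Proof.* The lower bound is the Poincaré inequality for linear functions.

For the upper bound, let $r=\|\mathbb E_\pi Z\|$ and $s=16m/k$, and fix a unit vector $v$. The set $\{v^TZv\le2r\}$ has measure at least $1/2$. If $Z$ is in this set and $v^TTv\ge2rs$, then $Z^{-1}T$ has an eigenvalue at least $s\ge8$, so $D(T,Z)\ge0.6s$. Lemma 2.1 gives

$$\mu(v^TZv\ge2rs)\le e^{-0.15ks}=e^{-2.4m}.$$

There is a $1/4$-net of the unit sphere with at most $9^d$ points, and $\|Z\|$ is at most twice the maximum of $v^TZv$ over it [24]. Thus $\mu(\|Z\|>4rs)\le9^de^{-2.4m}<0.1$. Apply Theorem 3.1 with $R=4rs$. ∎

**Proposition 5.2 (Sharpness in the width).** *For all $m\ge d+2$ there is a convex quadratic loss with $C_{\rm LS}\ge R/(100k)$, where $R$ is the 90% quantile of $\|Z\|$.*

*Proof.* Take $L=\beta\|Z-(\mathrm{tr}Z/d)I\|_F^2$, and write $Z=zI+E/\sqrt\beta$ with $E$ traceless. The density of $(z,E)$ is proportional to $(\det Z)^\nu e^{-dz/2-\|E\|_F^2}$ on $Z\succ0$, and $\det Z\le z^d$ there. By dominated convergence as $\beta\to\infty$, the moments of $\mathrm{tr}Z$ converge to those of $\chi^2_{kd+2}$, and $\mathbb E\|Z\|\to k+2/d\le3k$.

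For $f=\|U\|_F^2$, the ratio $\mathrm{Var}f/\mathcal E(f)$ then tends to $1/2$. For large $\beta$ we have $C_{\rm LS}\ge0.4$ and $R\le10\,\mathbb E\|Z\|\le40k$. ∎

No bound in terms of $R$, $m$ and $d$ alone can hold when $m\le d$. For $L=\beta\|Z-P\|_F^2$ with $P$ a projection of rank $m$, the measure concentrates on two separated components as $\beta\to\infty$.

## 6 Equilibration and Loss of Memory

Write $S_t=U_tU_t^T/m$ and $\bar S_K=\mathbb E_\pi[S]_K$. The correlation of the clipped predictor at waiting time $w$ and lag $t$ is

$$c_K(w,t)=\frac1d\,\mathbb E\big\langle[S_w]_K-\bar S_K,\ [S_{w+t}]_K-\bar S_K\big\rangle.$$

Aging means that, in the limit $d\to\infty$, its decay in $t$ is not uniform in $w$. For any $R>0$ define

$$b_t(H)=\min\Big\{e^{-2t/C_{\rm LS}}H,\ \ e^{-kt/(25R)}H+\delta_R+\frac k{10R}\big(N+L(0)+H\big)\Big\}.$$

The second expression is useful even when $\pi(\|Z\|\le R)$ is exponentially small.

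**Theorem 6.1 (Dynamics for an arbitrary convex loss).** *Let $H=\mathrm{KL}(\rho_0\|\pi)<\infty$. For all $t\ge0$ and $K>0$,*

$$\mathrm{KL}(\rho_t\|\pi)\le b_t(H),\qquad\sup_{w\ge0}|c_K(w,t)|\le CK^2\sqrt{\frac{b_t(H+d^2)}{kd}}.$$

*Proof.* Write $H_t=\mathrm{KL}(\rho_t\|\pi)\le H$. Entropy dissipation and the log-Sobolev inequality give $H_t\le e^{-2t/C_{\rm LS}}H$.

For the second bound, note that $\psi\le\frac k{2R}\|U\|_F^2\le\frac kRV$. Lemma 2.2 gives $\mathbb E_{\rho_t}V\le N+L(0)+\frac32H$. Applying (5) with $f^2=d\rho_t/d\pi$, we obtain

$$H_t\le-\frac{25R}k\frac{dH_t}{dt}+\delta_R+\frac k{10R}\big(N+L(0)+H\big).$$

Grönwall's lemma completes the proof that $H_t\le b_t(H)$.

For the correlation we condition on a noisy record of the past. Let $Y=[S_w]_K+KG/\sqrt d$, where $G$ is an independent standard Gaussian vector in $\mathbb S$. The mutual information satisfies

$$I(Y;U_w)\le\frac d{2K^2}\,\mathbb E\|[S_w]_K\|_F^2\le\frac{d^2}2.$$

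Therefore

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U_w\mid Y)\,\|\,\pi\big)=H_w+I(Y;U_w)\le H+d^2.$$

Given $Y$, the process after time $w$ still follows (1). The function $b_t$ is concave and increasing, so the first part gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U_{w+t}\mid Y)\,\|\,\pi\big)\le b_t(H+d^2).$$

Put $M(Y)=\mathbb E\big[[S_{w+t}]_K\mid Y\big]-\bar S_K$. Lemma 2.3 for linear functions gives $\mathbb E\|M(Y)\|_F^2\le CK^2b_t(H+d^2)/k$.

Since $G$ is centered and independent of the process, $d\,c_K(w,t)=\mathbb E\langle Y-\bar S_K,M(Y)\rangle$. Also $\mathbb E\|Y-\bar S_K\|_F^2\le2K^2d$. Cauchy–Schwarz finishes the proof. ∎

## 7 The Teacher–Student Model Has No Glassy Phase

Consider model (2) with $\kappa>1$, $\beta>0$ and $\Delta\ge0$. The teacher $S^\star$ is any deterministic symmetric matrix with $\|S^\star\|\le s$. Its rank is arbitrary, and $\beta$ need not match the noise level. The entries of $U_0$ are independent $N(0,\sigma^2)$ with $\sigma>0$. In this section constants may depend on $\kappa,\alpha,\beta,\Delta,s,\sigma$. "With high probability" refers to the data as $d\to\infty$.

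**Theorem 7.1 (Equilibration without aging at every temperature).** *For each fixed $t\ge2$ and $K>0$, with high probability,*

$$\frac{\mathrm{KL}(\rho_t\|\pi)}{d^2}\le C\Big(\frac{\log t}t\Big)^{1/2},\qquad\sup_{w\ge0}|c_K(w,t)|\le CK^2\Big(\frac{\log t}t\Big)^{1/4}.$$

*On the same event, the expectations under $\rho_t$ of the training objective $V/d^2$ and of the clipped test error $\|[S]_K-S^\star\|_F^2/d$ are within $C(1+K^2)(\log t/t)^{1/4}$ of their values under $\pi$.*

By Theorem 6.1, the task is to show that $\delta_R$ is small compared with $d^2$. The difficulty is that one eigenvalue of $S$ of size $\sqrt d$ costs only order $d^{3/2}$ in weight decay, yet can change the loss by order $d^2$. The next proposition shows that such eigenvalues gain almost no free energy.

**Proposition 7.2 (Large eigenvalues carry negligible free energy).** *For each fixed $r\ge1$, with high probability, $\pi(\|S\|\le r)\ge\exp(-Cd^2/\sqrt r)$. The constant $C$ does not depend on $r$.*

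We need some standard bounds on the map $\mathcal X(M)=(\langle X_i,M\rangle)_{i\le n}$. They are derived in the appendix.

**Lemma 7.3.** *We have $\mathbb E\|\mathcal X\|^2\le Cd$. With high probability, $\|\mathcal X\|\le C\sqrt d$, $\|\xi\|+\|y\|\le Cd$, and*

$$\|M\|_F\le C\big(\|M\|_*+\|\mathcal X(M)\|\big)/\sqrt d\qquad\text{for all }M\in\mathbb S.$$

*Proof of Proposition 7.2.* Let $P$ be the law of $S$ under $\gamma$. Its density is proportional to $(\det S)^\nu e^{-m\,\mathrm{tr}S/2}$, which is log-concave. Define

$$\ell_M(S)=\frac\beta2\|\mathcal X(S-M)-\xi\|^2,\qquad\mathcal Z=\int e^{-\ell_{S^\star}}dP.$$

Under $\pi$, the matrix $S$ has density $e^{-\ell_{S^\star}}/\mathcal Z$ with respect to $P$.

**Step 1: split off the large eigenvalues.** On the event of Lemma 7.3, we have $L(0)\le Cd^2$. Lemma 2.2 and Markov's inequality give $V\le Cd^2$ with $\pi$-probability at least $1/2$. The last bound of Lemma 7.3 then shows that, for a constant $C_0$, the set

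$$\mathcal B=\{S\in\Omega:\mathrm{tr}S\le C_0d,\ \|S\|_F^2\le C_0d\}$$

has $\pi$-probability at least $1/2$.

For $S\in\mathcal B$ put $S'=(S^{-1}+I/r)^{-1}$ and $W=S-S'=S^2(rI+S)^{-1}$. These matrices lie respectively in

$$\mathcal C=\{S'\in\Omega:\|S'\|\le r,\ \|S'\|_F^2\le C_0d\},\qquad\mathcal W=\{W\succeq0:\mathrm{tr}W\le C_0d/r,\ \|W\|_F^2\le C_0d\}.$$

The map $S\mapsto S'$ is injective, with Jacobian $\det(I+S/r)^{-(d+1)}$. It divides the determinant by $\det(I+S/r)$ and decreases the trace. On $\mathcal B$, therefore,

$$dP(S)\le\det(I+S/r)^{\nu+d+1}\,dP(S')\le e^{Cd^2/r}\,dP(S').$$

Since $\ell_{S^\star}(S)=\ell_{S^\star-W}(S')$,

$$\mathcal Z\le2e^{Cd^2/r}\int_{\mathcal C}\sup_{W\in\mathcal W}e^{-\ell_{S^\star-W}}\,dP. \tag{9}$$

**Step 2: discretize.** Set

$$\varphi(M)=\log\int_{\mathcal C}e^{-\ell_M}dP,\qquad g(M)=\mathbb E\,\varphi(M),$$

where the expectation is over the data. All matrices $M$ used below satisfy $\|M\|_F\le C\sqrt d$. On this ball, and for $S\in\mathcal C$, the map $M\mapsto\ell_M(S)$ has Lipschitz constant $C\|\mathcal X\|(\sqrt d\,\|\mathcal X\|+\|\xi\|)$. This is at most $Cd^{3/2}$ on the event of Lemma 7.3, and also in expectation. In particular, $g$ is $Cd^{3/2}$-Lipschitz on the ball.

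For a standard Gaussian $G\in\mathbb S$,

$$\mathbb E\sup_{W\in\mathcal W}\langle G,W\rangle\le\mathbb E\|G\|\cdot C_0d/r\le Cd^{3/2}/r.$$

Sudakov's inequality bounds the logarithm of the $\epsilon$-covering number by $C/\epsilon^2$ times the square of this Gaussian width [24]. So $\mathcal W$ contains a deterministic $\sqrt{d/r}$-net $\mathcal N$ with $\log|\mathcal N|\le Cd^2/r$. For large $d$, (9) gives

$$\log\mathcal Z\le\max_{W\in\mathcal N}\varphi(S^\star-W)+Cd^2/\sqrt r. \tag{10}$$

**Step 3: concentration.** Fix $M$, and let $\varphi^{(i)}$ be $\varphi(M)$ with sample $i$ removed. Then $\eta_i=\varphi^{(i)}-\varphi(M)\ge0$. By Jensen's inequality, $\eta_i$ is at most the average loss of sample $i$ under a probability measure on $\mathcal C$ that does not depend on that sample. For $S\in\mathcal C$,

$$\mathbb E\langle X_i,S-M\rangle^4\le C\|S-M\|_F^4/d^2\le C.$$

Thus $\mathbb E[\eta_i^2\mid\text{other samples}]\le C$.

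Let $\mathcal F_i$ be generated by the first $i$ samples, and put $\zeta_i=\mathbb E[\eta_i\mid\mathcal F_i]\ge0$. The $i$th Doob martingale increment of $\varphi(M)$ is $\mathbb E[\zeta_i\mid\mathcal F_{i-1}]-\zeta_i$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, its conditional moment generating function at $\lambda\ge0$ is at most $e^{C\lambda^2}$. Consequently,

$$\Pr\big(\varphi(M)\ge g(M)+u\big)\le e^{-cu^2/d^2},\qquad\mathrm{Var}\,\varphi(M)\le Cd^2.$$

A union bound and Chebyshev's inequality show that, with high probability,

$$\varphi(S^\star-W)\le g(S^\star-W)+\frac{Cd^2}{\sqrt r}\quad\forall W\in\mathcal N,\qquad g(S^\star)\le\varphi(S^\star)+\frac{d^2}{\sqrt r}. \tag{11}$$

**Step 4: average over rotations.** The set $\mathcal C$ is convex, $P$ is log-concave, and $\ell_M(S)$ is jointly convex. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\varphi$ and $g$ are concave. Moreover, $g(OMO^T)=g(M)$ for orthogonal $O$, because $\mathcal C$, $P$ and the input law are rotation invariant.

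Work in an ordered eigenbasis of $S^\star$. Split the indices into consecutive blocks with sizes between $b$ and $2b$, where $b=\lceil d/r\rceil$. Let $\Pi$ average a matrix over conjugation by all signed permutations that preserve each block. It deletes the off-diagonal entries and averages the diagonal within each block. Concavity and invariance give $g(M)\le g(\Pi M)$.

The ranges of the eigenvalues of $S^\star$ within the blocks sum to at most $2s$. Hence, for $W\in\mathcal W$ and $d\ge r$,

$$\|\Pi S^\star-S^\star\|_F^2\le2b(2s)^2\le Cd/r,\qquad\|\Pi W\|_F^2\le(\mathrm{tr}W)^2/b\le Cd/r.$$

The Lipschitz bound on $g$ now gives

$$g(S^\star-W)\le g(\Pi S^\star-\Pi W)\le g(S^\star)+Cd^2/\sqrt r. \tag{12}$$

Combining (10), (11) and (12) yields $\log\mathcal Z\le\varphi(S^\star)+Cd^2/\sqrt r$. The claim follows because $\pi(\|S\|\le r)\ge e^{\varphi(S^\star)}/\mathcal Z$. ∎

*Proof of Theorem 7.1.* Since $L\ge0$, we have $H=\mathrm{KL}(\rho_0\|\pi)\le\mathrm{KL}(\rho_0\|\gamma)+\mathbb E_{\rho_0}L$. Also $\mathbb E_{\rho_0}\|S\|_F^2\le Cd$. On the event of Lemma 7.3, this gives $H+L(0)\le Cd^2$.

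Take $R=rm$ in Theorem 6.1. Since $k/m\to1-1/\kappa>0$, Proposition 7.2 gives

$$b_t(H+d^2)\le Cd^2\big(e^{-ct/r}+r^{-1/2}\big)$$

with high probability. The choice $r=\max\{1,ct/\log t\}$ proves the two displayed bounds.

The statement about $V$ follows from Lemma 2.2. The test error is $2(K+s)/\sqrt d$-Lipschitz on the range of $[\cdot]_K$, so Lemma 2.3 gives the last statement. ∎

## 8 Bayes-Optimal Learning in Dimension-Free Time

Now let $U^\star\sim\gamma$ and $S^\star=U^\star U^{\star T}/m$, and take $\beta=1/\Delta$ with $\Delta>0$. Then $\pi$ is the posterior. In this section the $X_i\in\mathbb S$ are arbitrary fixed matrices, and $n$ is arbitrary. Put

$$\mathrm{MMSE}=\frac1d\,\mathbb E\|\mathbb E_\pi S-S^\star\|_F^2,\qquad B=\frac1{d^2}\Big(\frac n2+\frac2{m\Delta}\sum_i\|X_i\|_F^2\Big).$$

For the inputs of model (2), $B=O(\alpha(1+1/\Delta))$ with high probability.

**Theorem 8.1 (One trajectory is Bayes-optimal).** *With probability at least $1-10e^{-m/2}$ over the data, $C_{\rm LS}\le12600\,m/k$. Suppose that $k\ge\theta m$ and that $U_0\sim\gamma$ is drawn independently. Then the estimator $\hat S_T=\frac1T\int_0^T[S_t]_9\,dt$ satisfies*

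$$\frac1d\,\mathbb E\|\hat S_T-S^\star\|_F^2\le\mathrm{MMSE}+\frac{C_\theta\log(2+B)}T+Ce^{-cm}.$$

*Proof.* The posterior averaged over the data is the prior. Gaussian concentration gives $\gamma(\|U\|>2\sqrt m+u)\le e^{-u^2/2}$, so $\mathbb E\,\pi(\|Z\|>9m)\le e^{-m/2}$. Markov's inequality and Theorem 3.1 prove the first claim.

On this event, Theorem 6.1 and the trivial bound $|c_9|\le81$ give

$$\sup_w|c_9(w,t)|\le\min\Big\{81,\ C_\theta\sqrt{1+H/d^2}\;e^{-t/C_{\rm LS}}\Big\},\qquad H=\mathrm{KL}(\gamma\|\pi)\le\mathbb E_\gamma L.$$

Integrating over both time variables yields

$$\frac1d\,\mathbb E\big[\|\hat S_T-\bar S_9\|_F^2\mid\text{data}\big]\le\frac2T\int_0^\infty\sup_w|c_9(w,t)|\,dt\le\frac{C_\theta\log(2+H/d^2)}T.$$

Off the event, the left side is at most $81$. Since $\mathrm{Var}_\gamma\langle X,S\rangle=2\|X\|_F^2/m$, the average of $\mathbb E_\gamma L$ over the data is $Bd^2$. By Jensen's inequality, averaging over the data replaces $H/d^2$ with $B$.

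Clipping changes the posterior mean very little:

$$\frac1d\,\mathbb E\|\bar S_9-\mathbb E_\pi S\|_F^2\le\mathbb E_\gamma(\|S\|-9)_+^2\le Ce^{-cm}.$$

Finally, $\hat S_T$ and $S^\star$ are independent given the data. The error in the theorem therefore equals $\mathrm{MMSE}+\frac1d\mathbb E\|\hat S_T-\mathbb E_\pi S\|_F^2$, and the last two displays bound the second term. ∎

## 8 Discussion

For quadratic networks with $\kappa>1$, Langevin dynamics reaches equilibrium even when the dimension is sent to infinity before the training time. Equilibrium calculations of the training objective and the clipped test error therefore describe what the dynamics achieves in dimension-free time. The excess width is responsible: it contributes the factor $(\det Z)^{(m-d-1)/2}$, whose curvature compensates for slow motion near singular Gram matrices.

The results have several limits. They concern continuous time, positive temperature and weight decay, and fixed output weights. Statements about the predictor use spectral clipping, which is negligible at equilibrium in Section 8 and is at an arbitrary fixed level in Section 7. We prove equilibration and loss of memory directly, and we do not derive the mean-field equations or the fluctuation–dissipation relation of [14]. The case $\kappa\le1$ with Gaussian inputs remains open. By the example at the end of Section 5, a log-Sobolev inequality valid for all losses cannot settle it.

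## Appendix: Proofs

**Proof of Lemma 2.1.** We may assume $M>0$ and, by inner regularity, that both sets are compact subsets of $\Omega$. Fix $0<M'<M$. For small $t$ we have $J_t\ge tM'$ on $\mathcal T\times\mathcal S$. Apply (4) with $w=1$ and $v=e^{\nu M'}1_{\mathcal T}$, and with $u=1$ on $\mathcal S$ and $u=e^{-t\nu M'/(1-t)}$ elsewhere. Take logarithms, divide by $t$ and let $t\to0$. This gives

$$0\ge-\nu M'\big(1-\mu(\mathcal S)\big)+\nu M'+\log\mu(\mathcal T).$$

Now let $M'\to M$. ∎

**Proof of Lemma 2.2.** For $b>0$ put $\Lambda(b)=\frac N2\log b+\log\int e^{-bV}dU$. Since $\nu d+d(d+1)/2=N/2$, rescaling $Z$ gives

$$\Lambda(b)=\text{const}+\log\int_\Omega e^{-b\Phi(Z/b)}(\det Z)^\nu\,dZ.$$

The function $(b,Z)\mapsto b\Phi(Z/b)$ is jointly convex, so $\Lambda$ is concave by Prékopa's theorem. As $b\to\infty$, $\Lambda(b)/b\to-\min V$. Hence $N/2-\mathbb E_\pi V=\Lambda'(1)\ge-\min V$, which is the first claim.

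Concavity also gives, for $|s|<1$,

$$\log\mathbb E_\pi e^{s(V-\mathbb E_\pi V)}\le\frac N2\big(-s-\log(1-s)\big)\le\frac{Ns^2}{4(1-|s|)}.$$

By the entropy inequality,

$$|\mathbb E_\rho V-\mathbb E_\pi V|\le\inf_{0<s<1}\Big[\frac Hs+\frac{Ns}{4(1-s)}\Big]=\sqrt{NH}+H.\qquad∎$$

**Proof of Lemma 2.3.** We first show that for $A,B\in\Omega$,

$$\|[A]_K-[B]_K\|_F\le12K\sqrt{D(A,B)}. \tag{13}$$

Let $h(S)=S(I+S/K)^{-1}=KI-K^2(KI+S)^{-1}$. Write $B=\sum_ip_ip_i^T$ and $A=\sum_iy_ip_ip_i^T$. Set $y_i'=1$ if $y_i<1/2$ and $y_i'=y_i$ otherwise, and let $A'=\sum_iy_i'p_ip_i^T$.

Each changed index contributes more than $1/6$ to $D=D(A,B)$. By the resolvent identity, $h(A)-h(A')$ has rank at most $6D$. Its operator norm is at most $K$, so its Frobenius norm is at most $K\sqrt{6D}$.

Along the path $S_u=\sum_i(y_i')^up_ip_i^T$ from $B$ to $A'$,

$$\tfrac d{du}h(S_u)=M\big(S_u^{-1/2}\dot S_uS_u^{-1/2}\big)M,\qquad M=S_u^{1/2}(I+S_u/K)^{-1},\qquad\|M\|^2\le K/4.$$

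The middle factor has squared Frobenius norm $\sum_i\log^2y_i'$. This is at most $4D$, because $y-1-\log y\ge\frac14\log^2y$ for $y\ge1/2$. Adding the two contributions gives $\|h(A)-h(B)\|_F\le3K\sqrt D$.

The scalar $\min(\lambda,K)$ is a 4-Lipschitz function of $h(\lambda)$. A scalar function applied to symmetric matrices keeps its Lipschitz constant in the Frobenius norm. This proves (13).

The quantity $D$ is unchanged when both arguments are divided by $m$. Apply Lemma 2.1 with $\mathcal S$ the set where $F([S]_K)$ is at most its median, and then with the set where it is at least its median. By (13),

$$\pi\big(|F([S]_K)-\text{median}|\ge u\big)\le2e^{-cku^2/K^2}.$$

So $F([S]_K)$ is subgaussian with variance proxy $CK^2/k$. The entropy inequality gives the claim. ∎

**Proof of Lemma 7.3.** The vectors $\phi_i=(x_ix_i^T-I)/\sqrt2$ are centered and isotropic in $\mathbb S$, which has dimension $p=d(d+1)/2$. Their one-dimensional marginals have bounded subexponential norm. Also, $\max_i\|\phi_i\|_F\le C\sqrt p$ except with probability $e^{-\sqrt p}$.

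Under these conditions and for $n\ge p$, Theorem 1 of [1] states that the empirical covariance is within $C\sqrt{p/n}$ of the identity with probability at least $1-2e^{-c\sqrt p}$. If $n<p$, we add independent samples, which only increases $\|\mathcal X\|$. This gives $\|\mathcal X\|^2\le Cd$ with probability at least $1-2e^{-cd}$. The bound in expectation follows because $\|\mathcal X\|^2\le\sum_i\|X_i\|_F^2$ has moments polynomial in $d$. The bounds on $\xi$ and $y$ follow from the law of large numbers and $\|S^\star\|_F\le s\sqrt d$.

For the last claim we use Mendelson's small-ball inequality [23, Proposition 5.1]. For a set $E$ and $\zeta,u>0$, with probability at least $1-e^{-u^2/2}$,

$$\inf_{M\in E}\Big(\sum_i\langle\phi_i,M\rangle^2\Big)^{1/2}\ge\zeta\sqrt n\,\inf_{M\in E}\Pr\big(|\langle\phi_1,M\rangle|\ge2\zeta\big)-2\,\mathbb E\sup_{M\in E}\Big\langle\frac1{\sqrt n}\sum_i\epsilon_i\phi_i,M\Big\rangle-\zeta u,$$

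where the $\epsilon_i$ are independent random signs.

Take $E=\{M:\|M\|_F=1,\ \|M\|_*\le c_0\sqrt d\}$ and $\zeta=1/4$. By the Paley–Zygmund inequality, the first term is at least $cd$. The Gaussian sample covariance bound [24] and desymmetrization give $\mathbb E\|n^{-1/2}\sum_i\epsilon_i\phi_i\|\le C\sqrt d$, so the second term is at most $Cc_0d$. Choose $c_0$ small and $u=\sqrt d$.

With high probability, every $M$ then satisfies either $\|M\|_*>c_0\sqrt d\,\|M\|_F$ or $\|\mathcal X(M)\|\ge c\sqrt d\,\|M\|_F$. Either alternative gives the claim. ∎
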